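# Sparse projections onto the simplex with a shared support: hardness and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kyrillidis, Becker and Cevher showed that one vector can be projected onto the $s$-sparse part of the standard simplex by sorting. The general simplex, which keeps only the sum constraint, also has an exact projector. We determine how much of this survives when $d$ vectors must share one support. Exact projection is NP-hard already for two probability vectors. When $s$ and $d$ are part of the input, we approximate the squared error on the general simplex within $1+1/s$ in polynomial time, and prove that $1+(1-\gamma)/s$ is NP-hard for every fixed $\gamma\in(0,1)$. One extra coordinate removes the obstruction: a support of size $s+1$ that matches the best support of size $s$ can be found in polynomial time. All of this holds on the standard simplex when the inputs are probability vectors. For arbitrary inputs, the standard simplex has no polynomial-time approximation scheme unless P = NP. As a by-product, we obtain the sharp threshold $1-1/s$ for selecting $s$ points of maximum total pairwise distance, for distances of negative type.

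## 1 Introduction

The $\ell_1$-norm is constant on the standard simplex, so it cannot make a probability vector sparser. Kyrillidis, Becker and Cevher [1] proposed to impose sparsity directly, through a non-convex Euclidean projection. Their greedy projector GSSP is exact for the standard simplex. Their relaxed projector RSSP handles the general simplex by searching among $s+1$ supports, and a later version of their paper gives an exact algorithm for that case [2]. Beck and Hallak [3] extended exact sparse projection to permutation-symmetric convex sets.

The applications in [1] have natural versions with several vectors. A manager may run $d$ portfolios on a single list of $s$ assets, or $d$ densities may be represented with the same $s$ kernels. A single complex vector with a prescribed sum is already the case $d=2$. Projected gradient descent then needs to project $d$ vectors at once onto a common support. We ask how well this can be done.

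**Contributions:** All ratios for projections refer to the squared error, and $s$ is part of the input.

1. Exact projection stops at $d=1$. It is NP-hard for two probability vectors, on either simplex (Theorem 1).
2. For unrestricted $d$, consider the general simplex with any input, or the standard simplex with probability vectors as input. The ratio $1+1/s$ is achievable, and the coefficient of $1/s$ is optimal unless P = NP. With $s+1$ coordinates, ratio $1$ is achievable. Ratio $1+\epsilon$ takes time $2^{O(1/\epsilon)}$ times a polynomial, which is nearly optimal under the Exponential Time Hypothesis (Theorems 2 and 3).
3. For arbitrary inputs, the standard simplex, which is the easier case in [1], becomes the harder one. Greedy selection has ratio at most $4$, but some constant ratio above $1$ is NP-hard. Matching the optimum is NP-hard even with $(1-\gamma)s\ln d$ coordinates (Theorem 4).
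4. Max-sum diversification with distances of negative type has the sharp threshold $1-1/s$. For squared Euclidean distances it is NP-hard in the plane (Theorem 5).

We know of no earlier approximation threshold for the shared-support projection. The closest work concerns diversification, which corresponds to prescribing zero sums. Cevallos, Eisenbrand and Zenklusen proved strong NP-hardness and gave an approximation scheme by convex programming [4]. They later obtained the ratio $1-O(1/s)$ by local search [5]. Both algorithms also allow matroid constraints. For the cardinality constraint, we identify the optimal constant and prove matching hardness. Cevallos, Eisenbrand and Morell [6] proved NP-hardness for squared distances in $\mathbb R^3$; we reach the smallest possible dimension. NP-hardness is also known for two different problems: projection onto distributions with structured supports [7], and sparse ridge regression of rank two [8].

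Several tools are borrowed. Our relaxation extends that of [4]. The rounding derandomizes Brewer's sampling procedure [9], and its analysis follows the survey-sampling idea of comparing with sampling with replacement [10]. The gap construction uses Feige's partition gadget [11]; see [12] for its use with other functions of the coverage counts.

**Notation:** The input $W\in\mathbb Q^{p\times d}$ has rows $w_1,\dots,w_p$. Its columns are the vectors to be projected. We write $W_{\mathcal S}$ for the rows in $\mathcal S$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $[\cdot]_+$ for the entrywise positive part, and $[n]=\{1,\dots,n\}$. A matrix is *stochastic* if its columns are probability vectors. We identify a set with its indicator vector and put $H_k=\{z\in[0,1]^p:\sum_i z_i=k\}$.

## 2 Preliminaries

**Problem statement:** Let $1\le s<p$.

**Problem 1 (standard simplex).** *Minimize $\|B-W\|^2$ over stochastic matrices $B$ with at most $s$ nonzero rows.*

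**Problem 2 (general simplex).** *Given also $\lambda\in\mathbb Q^d$, minimize $\|B-W\|^2$ over real matrices $B$ with column sums $\lambda$ and at most $s$ nonzero rows.*

The optimal value is denoted by $\mathrm{OPT}_s$. For $d=1$ these are the problems of [1]. Enlarging the set of permitted rows cannot increase the error, so it suffices to consider supports of size exactly $s$.

**A reformulation:** On a fixed support $\mathcal S$, Problem 2 is solved by adding $(\lambda-\sum_{i\in\mathcal S}w_i)/|\mathcal S|$ to each selected row. The error is $E(\mathcal S)$, where for nonzero $z\in[0,1]^p$ we define
$$E(z)=\sum_i(1-z_i)\|w_i\|^2+\frac{\|\lambda-\sum_i z_iw_i\|^2}{\sum_i z_i}.\tag{1}$$
On $H_s$ this is a convex quadratic, so an exact minimizer can be computed in polynomial time [13]. Its minimum is at most $\mathrm{OPT}_s$.

For any $\tau\in\mathbb R^d$, put $v_i=w_i+\tau$. Expanding the squares gives
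$$E(z)=\|W\|^2+2\langle\tau,\lambda\rangle-\sum_i z_i\|v_i\|^2+\frac{\|\lambda-\sum_i z_iv_i\|^2}{\sum_i z_i}.\tag{2}$$
This is a vector form of the shift used by RSSP.

**Remark 1.** *For stochastic $W$ we always take $\lambda=\mathbb 1$. The correction added to the selected rows is then nonnegative, so Problems 1 and 2 coincide on every support. With $\mathcal T=\mathcal S^c$,*
$$E(\mathcal S)=\sum_{i\in\mathcal T}\|w_i\|^2+\frac1{|\mathcal S|}\Big\|\sum_{i\in\mathcal T}w_i\Big\|^2.\tag{3}$$

**Label Cover:** An instance is a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and a map $\pi_e:[L]\to[R]$ for each edge. Labels $l(u)\in[L]$ and $r(v)\in[R]$ satisfy $e=(u,v)$ if $\pi_e(l(u))=r(v)$.

**Fact 1.** *For every $\zeta>0$ there is a polynomial-time reduction from 3SAT to Label Cover, with $L,R$ bounded in terms of $\zeta$, such that:*

- *for a satisfiable formula, some labeling satisfies every edge;*
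- *otherwise, every labeling satisfies at most a $\zeta$ fraction of the edges.*

*One may require either that the graph has no parallel edges [11, 14], or that it has $n^{1+o(1)}$ vertices for formulas of size $n$ [15].*

The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $n$ cannot be decided in time $2^{o(n)}$ [16].

## 3 Efficient sparse projections with a shared support

Algorithm 1 is the direct extension of GSSP.

> **Algorithm 1: Greedy row selector (Problem 1)**
> 1. Let $\mathcal S$ index the $s$ largest values of $\|[w_i]_+\|$.
> 2. Project each column of $W_{\mathcal S}$ onto the standard simplex, and set the other rows to zero.

Its ratio does not tend to $1$, even for stochastic inputs (§5.1). Algorithm 2 instead rounds a minimizer of (1).

The rounding routine takes a point $y\in H_k$, with $k$ an integer, and a function
$$Q(y)=\ell(y)+\alpha\Big\|c-\sum_i y_iw_i\Big\|^2,\qquad \ell\text{ affine},\quad\alpha\ge0.\tag{4}$$
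Let $\mathcal I=\{i:0<y_i<1\}$ and define
$$V(y)=\min_{\mu\in\mathbb R^d}\sum_{i\in\mathcal I}y_i\|w_i-\mu\|^2 .$$
If $\mathcal I\ne\emptyset$, then $q=\sum_{i\in\mathcal I}y_i$ is a positive integer. For $i\in\mathcal I$, define $y^{(i)}\in H_k$ by
$$y^{(i)}_i=1,\qquad y^{(i)}_j=\frac{q-1}{q-y_i}\,y_j\quad(j\in\mathcal I\setminus\{i\}),\qquad y^{(i)}_j=y_j\quad(j\notin\mathcal I).$$
The routine $\mathrm{Round}(Q,y)$ replaces $y$ by the $y^{(i)}$ with the smallest value of $Q+\alpha V$, and repeats until $y$ is integral.

> **Algorithm 2: Relax and round (Problem 2)**
> 1. Compute a minimizer $z$ of $E$ on $H_s$. If $z$ is integral, set $\mathcal S=z$ and go to step 4.
> 2. *With budget $s$:* put $Q(y)=E(\mathbb 1-y)$ on $H_{p-s}$, and let $\mathcal S$ be the complement of $\mathrm{Round}(Q,\mathbb 1-z)$.
> 3. *With budget $s+1$:* take the least $\theta$ for which the numbers $z'_i=\min(1,\theta z_i)$ sum to $s+1$, and let $\mathcal S=\mathrm{Round}(E,z')$.
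> 4. Project each column of $W_{\mathcal S}$ onto its sum constraint, and set the other rows to zero.

The functions in steps 2 and 3 have the form (4), with $\alpha=1/s$ and $\alpha=1/(s+1)$ respectively. A non-integral $z\in H_s$ has at least $s+1$ nonzero entries, so $\theta$ exists. It can be found by sorting.

## 4 Main results

### 4.1 Exact projection of two vectors

**Theorem 1.** *Problems 1 and 2 are NP-hard for $d=2$, even when $W$ is stochastic.*

*Proof.* It is NP-complete to decide whether integers $x_1,\dots,x_{2n}$ split into two groups of $n$ with equal sums [17, SP12]. Put $a_i=2nx_i-\sum_jx_j$. Then $\sum_ia_i=0$, and the question is whether some $n$ of the $a_i$ sum to zero. We may assume $n\ge2$ and $\bar a:=\max_i|a_i|\ge1$.

Let $p=2n$, $s=n$, $M=n\bar a^2$ and $b_i=a_i^2/(4M)\le1/(4n)$. Take
$$w_i=(M-b_i+a_i,\ M-b_i-a_i).$$
The entries are positive and the two column sums are equal, so a common scaling makes $W$ stochastic. Since (3) is homogeneous, we evaluate it before scaling. For $|\mathcal T|=n$, with all sums over $\mathcal T$,
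$$
\begin{aligned}
\tfrac12E(\mathcal S)&=\sum\big((M-b_i)^2+a_i^2\big)+\frac1n\Big(nM-\sum b_i\Big)^2+\frac1n\Big(\sum a_i\Big)^2\\
&=2nM^2+\frac1n\Big(\sum a_i\Big)^2+\Big[\sum b_i^2+\frac1n\Big(\sum b_i\Big)^2\Big],
\end{aligned}
$$
because $4Mb_i=a_i^2$. The bracket lies in $[0,1/(8n)]$. Hence $\mathrm{OPT}_s/2<2nM^2+1/n$ if and only if a zero-sum set of size $n$ exists. □

### 4.2 Guarantees on the general simplex

**Theorem 2.** *Consider Problem 2 with any input, or Problem 1 with stochastic input. Algorithm 2 runs in deterministic polynomial time, and:*

*(a) with budget $s$, its error is at most $(1+1/s)\,\mathrm{OPT}_s$;*

*(b) with budget $s+1$, its error is at most $\mathrm{OPT}_s$.*

*(c) Moreover, a support of size $s$ with error at most $(1+\epsilon)\mathrm{OPT}_s$ can be found in time $4^{\lceil1/\epsilon\rceil}$ times a polynomial in the input size.*

By Remark 1, it suffices to treat Problem 2. All three parts rest on one lemma.

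**Lemma 1.** *On rational data, $\mathrm{Round}(Q,y)$ runs in polynomial time. It returns an integral $\hat y\in H_k$ with $Q(\hat y)\le Q(y)+\alpha V(y)$.*

*Proof.* We show that no step increases $Q+\alpha V$. For $i\in\mathcal I$ define the probabilities
$$\rho_i=\frac{y_i(q-y_i)}{Z(1-y_i)},\qquad Z=\sum_{i\in\mathcal I}\frac{y_i(q-y_i)}{1-y_i}=q+(q-1)\sum_{i\in\mathcal I}\frac{y_i}{1-y_i}.$$
For each $j\in\mathcal I$,
$$\sum_i\rho_iy^{(i)}_j=\frac{y_j}{Z}\Big[\frac{q-y_j}{1-y_j}+(q-1)\sum_{i\in\mathcal I\setminus\{j\}}\frac{y_i}{1-y_i}\Big]=y_j.$$
Thus $\sum_i\rho_iy^{(i)}=y$.

Let $\mu=q^{-1}\sum_{\mathcal I}y_iw_i$ and $u_i=w_i-\mu$. Then $\sum_{\mathcal I}y_iu_i=0$ and $V(y)=\sum_{\mathcal I}y_i\|u_i\|^2$. Since $y^{(i)}$ and $y$ have the same sum,
$$\sum_j(y^{(i)}_j-y_j)w_j=u_i-\frac{q-1}{q-y_i}\,y_iu_i=\frac{q(1-y_i)}{q-y_i}\,u_i.$$
The last coefficient lies in $[0,1]$. The first-order change of $Q$ averages to zero, so
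$$\sum_i\rho_iQ(y^{(i)})\le Q(y)+\alpha\sum_i\rho_i\|u_i\|^2.$$

Coordinate $i$ is no longer fractional in $y^{(i)}$. Therefore $V(y^{(i)})\le\sum_{j\in\mathcal I}y^{(i)}_j\|u_j\|^2-\|u_i\|^2$, and averaging gives
$$\sum_i\rho_iV(y^{(i)})\le V(y)-\sum_i\rho_i\|u_i\|^2.$$
The last two inequalities show that some $i$ does not increase $Q+\alpha V$.

There are at most $k$ steps. The fractional entries stay proportional to their initial values and have an integer sum, so their bit lengths stay polynomial. □

*Proof of Theorem 2.* If $z$ is integral, it is optimal. Assume otherwise.

(a) Taking $\mu=0$ gives $V(\mathbb 1-z)\le\sum_i(1-z_i)\|w_i\|^2\le E(z)$. Lemma 1 yields $E(\mathcal S)\le(1+1/s)E(z)\le(1+1/s)\mathrm{OPT}_s$.

(b) We have $\theta\ge(s+1)/s$, so $\delta=z'-z$ is a probability vector. Choose $\tau=(\lambda-\sum_iz_iw_i)/s$ in (2), so that $\sum_iz_iv_i=\lambda$. With $\bar v=\sum_i\delta_iv_i$, identity (2) gives
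$$E(z')-E(z)=-\sum_i\delta_i\|v_i\|^2+\frac{\|\bar v\|^2}{s+1}.$$
At each fractional coordinate of $z'$ we have $\delta_i=(1-1/\theta)z'_i\ge z'_i/(s+1)$. Taking $\mu=\bar v-\tau$ in the definition of $V$,
$$\frac{V(z')}{s+1}\le\sum_i\delta_i\|v_i-\bar v\|^2=\sum_i\delta_i\|v_i\|^2-\|\bar v\|^2.$$
By Lemma 1,
$$E(\mathcal S)\le E(z')+\frac{V(z')}{s+1}\le E(z)-\frac{s}{s+1}\|\bar v\|^2\le\mathrm{OPT}_s.$$

(c) Let $r=\lceil1/\epsilon\rceil$. If $s\ge r$, use (a). If $p\le2r$, enumerate all supports.

Otherwise, let $\mathcal J$ index the $2r$ longest rows, and let $\omega=\max_{i\notin\mathcal J}\|w_i\|^2$. Every support misses at least $r$ rows of $\mathcal J$, so $\mathrm{OPT}_s\ge r\omega$. For each feasible 0/1 pattern on $\mathcal J$, minimize $E$ over the $z\in H_s$ with that pattern and apply $\mathrm{Round}(E,z)$. Keep the best result. All fractional coordinates lie outside $\mathcal J$, so $V(z)\le s\omega$. For the pattern of an optimal support, the error is at most $\mathrm{OPT}_s+\omega\le(1+\epsilon)\mathrm{OPT}_s$. □

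### 4.3 Matching lower bounds

**Theorem 3.** *Fix $\gamma\in(0,1)$. The following hold for Problems 1 and 2 with stochastic $W$, when $s$ and $d$ are part of the input.*

*(a) Approximating $\mathrm{OPT}_s$ within $1+(1-\gamma)/s$ is NP-hard.*

*(b) Under ETH, no algorithm achieves ratio $1+\epsilon$ for all $\epsilon>0$ in time $2^{O((1/\epsilon)^{1-\gamma})}$ times a polynomial in the input size.*

We first separate exact covers from families whose coverage counts have variance nearly $1$ or more. This is the variance that sampling with replacement would produce.

**Lemma 2.** *For every $\eta\in(0,1)$ there are a constant $K$ and a polynomial-time reduction from 3SAT with the following output: an integer $m$ and a nonnegative integer matrix $A$ with $d$ columns, at most $Km$ rows, row sums $d/m$, and column sums at most $K$. Furthermore:*

- *(Yes) if the formula is satisfiable, some $m$ rows sum to $\mathbb 1$;*
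- *(No) otherwise, the sum $c$ of any $m$ rows satisfies $\|c-\mathbb 1\|^2\ge(1-\eta)d$, or equivalently $\|c\|^2\ge(2-\eta)d$.*

*One may require either that $A$ is a 0/1 matrix, or that $m\le n^{1+o(1)}$ for formulas of size $n$.*

*Proof.* Put $h=\lceil2/\eta\rceil$ and apply Fact 1 with $\zeta=\eta/(28h^4)$. Let $m=|\mathcal U|$ and $K=hL$.

Rows are indexed by pairs $(u,l)\in\mathcal U\times[L]$. A column consists of a vertex $v\in\mathcal V$, a sequence of edges $e_1,\dots,e_h$ at $v$ with repetitions allowed, and a function $x:[R]\to[h]$. Write $u_k$ for the other endpoint of $e_k$. The entry in row $(u,l)$ is
$$\big|\{k\in[h]:u_k=u,\ x(\pi_{e_k}(l))=k\}\big|.$$
There are polynomially many columns, and each has sum at most $hL$. In a uniformly random column, each $u_k$ is uniform by biregularity, so each row has mean $1/m$. If there are no parallel edges, all $k$ with $u_k=u$ use the same edge, and the entry is $0$ or $1$.

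*Yes case.* Take the rows $(u,l(u))$ of a satisfying labeling. Their sum in any column is $|\{k:x(r(v))=k\}|=1$.

*No case.* Fix $m$ rows, and let $T_u$ be the set of labels chosen at $u$. For a tuple $(v,e_1,\dots,e_h)$, put
$$n_{kj}=|\{l\in T_{u_k}:\pi_{e_k}(l)=j\}|,\qquad \sigma=\frac1h\sum_k|T_{u_k}|.$$
The corresponding entry of $c$, as a function of the random $x$, is
$$X=\sum_{k,j}n_{kj}\,\mathbf 1[x(j)=k].$$
Its mean over $x$ is $\sigma$, and the mean of $\sigma$ over tuples is $1$.

Say that the tuple *collides* if $n_{kj}n_{k'j}>0$ for some $j$ and some $k\ne k'$. If it does not collide, the nonzero terms of $X$ involve distinct $j$ and are independent. Hence
$$\mathbb E_x(X-1)^2\ge\operatorname{Var}_xX=\frac1h\Big(1-\frac1h\Big)\sum_{k,j}n_{kj}^2\ge\Big(1-\frac1h\Big)\sigma.$$
If $\sigma\ge3$, the same final bound holds because $\mathbb E_x(X-1)^2\ge(\sigma-1)^2\ge\sigma$. Call the remaining tuples *bad*. They collide and have $\sigma<3$, so all their sets $T_{u_k}$ have size below $3h$.

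To bound the fraction of bad tuples, choose a random $v$ and two independent edges $e=(u,v)$ and $e'=(u',v)$. Let $P$ be the probability that $|T_u|,|T_{u'}|<3h$ and that $\pi_e(T_u)$ meets $\pi_{e'}(T_{u'})$.

Label each $u$ uniformly from $T_u$. Independently, label each $v$ by choosing a random edge $e'=(u',v)$ and projecting a fresh uniform element of $T_{u'}$. Use arbitrary labels when a set is empty. The expected fraction of satisfied edges is at least $P/(3h)^2$, so $P\le9h^2\zeta$. By a union bound over pairs of positions, at most a $\frac92h^4\zeta$ fraction of the tuples is bad.

Since $\sigma<3$ on bad tuples,
$$\frac{\|c-\mathbb 1\|^2}{d}\ge\Big(1-\frac1h\Big)\Big(1-\frac{27}2h^4\zeta\Big)\ge1-\eta.$$
Finally, the entries of $c$ sum to $d$, so $\|c\|^2=\|c-\mathbb 1\|^2+d$. □

*Proof of Theorem 3.* Apply Lemma 2 with $\eta=\gamma/2$, and let $f=\lceil2/\gamma\rceil$. Append $f$ identical filler rows that bring every column sum to $K+3f$. Their entries are at least $3$. Dividing by $K+3f$ gives a stochastic matrix with $p$ rows. Set $s=p-m\ge f$. We evaluate (3) before scaling, over sets $\mathcal T$ of $m$ discarded rows.

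In the Yes case, discard $m$ rows that sum to $\mathbb 1$. They are 0/1 vectors with disjoint supports, so
$$\mathrm{OPT}_s\le d\,(1+1/s).$$

In the No case, discarding a filler row costs at least $9d$. Any $m$ rows of $A$ have total squared norm at least $d$, because their entries are nonnegative integers with total $d$. Therefore
$$\mathrm{OPT}_s\ge d\,\big(1+(2-\eta)/s\big).$$

The ratio of the two bounds is $1+(1-\eta)/(s+1)$. Since $s/(s+1)>1-\gamma/2$, this exceeds $1+(1-\gamma)/s$, which proves (a).

For (b), use the version of Lemma 2 with $m\le n^{1+o(1)}$. Then $s\le n^{1+o(1)}$. Running the supposed algorithm with $\epsilon=(1-\gamma)/s$ would decide 3SAT in time $2^{o(n)}$. □

### 4.4 The standard simplex with arbitrary inputs

The restriction to stochastic inputs in Theorem 2 cannot be dropped for Problem 1.

**Theorem 4.** *Consider Problem 1 with $s$ and $d$ part of the input.*

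*(a) Algorithm 1 has error at most $4\,\mathrm{OPT}_s$ for every $W$.*

*(b) For some constant $\epsilon_0>0$, ratio $1+\epsilon_0$ is NP-hard, even for 0/1 matrices $W$.*

*(c) For every fixed $\gamma\in(0,1)$, it is NP-hard to find a stochastic $B$ with error at most $\mathrm{OPT}_s$ and at most $s\max\{1,(1-\gamma)\ln d\}$ nonzero rows.*

*Proof.* (a) Let $B^\star$ be optimal, with support inside a set $\mathcal S^\star$ of size $s$. The sets $\mathcal D=\mathcal S^\star\setminus\mathcal S$ and $\mathcal G=\mathcal S\setminus\mathcal S^\star$ have the same size, which we may assume is positive. Form $B$ from $B^\star$ by zeroing the rows in $\mathcal D$ and placing their average in every row of $\mathcal G$. Then $B$ is stochastic, it is supported in $\mathcal S$, and $\|B_{\mathcal G}\|\le\|B^\star_{\mathcal D}\|$. Put
$$a=\|[W_{\mathcal G}]_+\|,\quad b=\|[-W_{\mathcal G}]_+\|,\quad c=\|B^\star_{\mathcal D}-[W_{\mathcal D}]_+\|,\quad e=\|[-W_{\mathcal D}]_+\|.$$
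The greedy choice gives $\|[W_{\mathcal D}]_+\|\le a$, and hence $\|B_{\mathcal G}\|\le a+c$.

Both $B$ and $B^\star$ are nonnegative. So on the rows $\mathcal D\cup\mathcal G$, the error of $B^\star$ is at least $a^2+b^2+c^2+e^2$, while that of $B$ is at most
$$(a^2+e^2)+a^2+(a+b+c)^2\le4(a^2+b^2+c^2)+e^2.$$
Here we used $(a+b+c)^2\le2a^2+4b^2+4c^2$. The errors agree on all other rows.

(b) Take $W=A$ from the 0/1 version of Lemma 2 with $\eta=1/2$, and let $s=m$. Define the gain of approximating a column $w$ by $\beta$ as
$$\|w\|^2-\|w-\beta\|^2=2\langle w,\beta\rangle-\|\beta\|^2.$$
Suppose that the support contains $j\ge1$ ones of $w$. Placing mass $t\le1$ on them gains at most $2t-t^2/j$, so the best gain is $2-1/j\le(j+1)/2$. If $j=0$, the gain is at most $0$.

For any $m$ rows, the counts $j$ sum to $d$. The total gain is thus at most $d-d_0/2$, where $d_0$ is the number of columns with $j=0$. In the Yes case, gain $d$ is attained. In the No case,
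$$d/2\le\sum(j-1)^2\le K\sum|j-1|=2Kd_0,$$
so the gain is at most $d-d/(8K)$. Since $\|W\|^2\le Kd$, any $\epsilon_0<1/(8K^2)$ works.

(c) Let $W$ be $d$ times the incidence matrix of a Set Cover instance, with sets as rows and $d$ elements as columns. If $s$ sets cover all elements, the total gain can be made at least $d(2d-1)$. A support that misses an element gains at most $2d(d-1)$, which is smaller. So every solution with error at most $\mathrm{OPT}_s$ is a cover. Trying all $s$ would approximate Set Cover within $(1-\gamma)\ln d$, which is NP-hard [18]. □

### 4.5 Max-sum diversification

A distance matrix is of *negative type* if its entries are $\|w_i-w_j\|^2$ for some vectors $w_i$. Euclidean, $\ell_1$ and Hamming distances are examples [4]. Max-sum diversification asks for $s$ points that maximize
$$D(\mathcal S)=\sum_{\{i,j\}\subseteq\mathcal S}\|w_i-w_j\|^2=s\sum_{i\in\mathcal S}\|w_i\|^2-\Big\|\sum_{i\in\mathcal S}w_i\Big\|^2.\tag{5}$$
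For $\lambda=0$ we have $D(\mathcal S)/s=\|W\|^2-E(\mathcal S)$. This is the vector version of the set function $F$ that [1] uses to assess RSSP.

**Theorem 5.** *Let $s$ be part of the input.*

*(a) For rational distances of negative type, ratio $1-1/s$ is achievable in deterministic polynomial time.*

*(b) For every fixed $\gamma\in(0,1)$, ratio $1-(1-\gamma)/s$ is NP-hard, even for Hamming distances.*

*(c) Exact maximization is NP-hard for squared Euclidean distances in $\mathbb R^2$.*

*Proof.* (a) Let $\lambda=0$ and let $z$ minimize $E$ on $H_s$. Then
$$\|W\|^2-E(z)=\min_\mu\sum_iz_i\|w_i-\mu\|^2\ge V(z).$$
By Lemma 1, $\mathcal S=\mathrm{Round}(E,z)$ satisfies
$$D(\mathcal S)\ge(s-1)\big(\|W\|^2-E(z)\big)\ge(1-1/s)\max D.$$
The computation uses only inner products. After translating $w_1$ to the origin, these are rational and are determined by the distances.

(b) Use the rows of the 0/1 matrix of Lemma 2, with $\eta=\gamma$ and $s=m$. By (5), $D=md-\|c\|^2$. This equals $(m-1)d$ for some set in the Yes case, and is always at most $(m-2+\gamma)d$ in the No case. The ratio is $1-(1-\gamma)/(m-1)<1-(1-\gamma)/s$.

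(c) Take $a_1,\dots,a_{2n}$ as in Theorem 1. Now put $M=4n\bar a^2$ and $b_i=a_i^2/(2M)\le1/(8n)$. Use the points $(a_i,M-b_i)$, which have squared norm $M^2+b_i^2$, together with $n$ copies of $(0,-M)$. Let $s=2n$. If $g$ is the sum of the selected points, (5) gives
$$0\le D(\mathcal S)-s^2M^2+\|g\|^2\le1/16.$$
Selecting all $n$ copies and a zero-sum set gives $\|g\|\le1/8$. Selecting all copies and any other set gives $|g_1|\ge1$. Omitting a copy gives $g_2\ge2M-1/4\ge1$. Thus $\max D>s^2M^2-1/2$ exactly when a zero-sum set of size $n$ exists. The gap survives a small rational perturbation that makes the points distinct. □

## 5 Examples

Two constructions show, without complexity assumptions, where the methods of [1] stop working.

### 5.1 Greedy selection loses the golden ratio

**Proposition 1.** *Let $\varphi=(1+\sqrt5)/2$. Over all $s$ and all stochastic inputs, the supremum of the ratio of Algorithm 1 is $\varphi^2$. It is approached as $s\to\infty$.*

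*Proof.* Let $\mathcal T$ and $\mathcal T^\star$ be the greedy and optimal discarded sets. Put $a^2=\sum_{\mathcal T^\star}\|w_i\|^2$ and $b^2=\|\sum_{\mathcal T^\star}w_i\|^2/s$, so that $\mathrm{OPT}_s=a^2+b^2$. Greedy selection gives $\sum_{\mathcal T}\|w_i\|^2\le a^2$. The rows are nonnegative and $|\mathcal T\setminus\mathcal T^\star|\le s$, so
$$\Big\|\sum_{\mathcal T}w_i\Big\|\le\Big\|\sum_{\mathcal T^\star}w_i\Big\|+\Big\|\sum_{\mathcal T\setminus\mathcal T^\star}w_i\Big\|\le\sqrt s\,(b+a).$$
By (3), the greedy error is at most $a^2+(a+b)^2\le\varphi^2(a^2+b^2)$.

For the lower bound, let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$ and fix a rational $t\in(0,1)$. Take the following rows:

- $s-1$ copies of $e_1$;
- the rows $(1+1/s)e_j$ for $2\le j\le s$;
- $s^2$ copies of $(t/s)e_1$;
- one filler row, with entries at least $3$, that equalizes the column sums.

A common scaling makes the matrix stochastic, and we evaluate (3) before scaling. Algorithm 1 keeps the filler and the second group, with error $(1+(1+t)^2)s+O(1)$. Keeping the filler and the first group costs $(1+t^2)s+O(1)$. The ratio tends to $\varphi^2$ as $s\to\infty$ and $t\to1/\varphi$. □

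### 5.2 No short list of supports

For a fixed vector, RSSP chooses among $s+1$ supports, whatever the value of $\lambda$. For $d=2$, take $p$ unit vectors whose $s$-element subsets have distinct sums. By (1), a set $\mathcal S$ of size $s$ is the unique optimal support for $\lambda=\sum_{i\in\mathcal S}w_i$. A list that contains an optimal support for every $\lambda$ must therefore contain all $\binom ps$ sets.

## 6 Conclusions

Unless P = NP, exact sparse projection in polynomial time does not extend from one vector to two. For many vectors on the general simplex, or many probability vectors on the standard simplex, the best achievable relative loss in squared error is $1/s$ to leading order, and one additional coordinate eliminates it. For arbitrary inputs on the standard simplex, the best polynomial-time ratio lies between $1+\epsilon_0$ and $4$. Its exact value remains open.
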